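\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}

\title{Strong Spatial Mixing Does Not Imply\\ Constant-Time Perfect Marginal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Chen, Liu and Zhang derived subquadratic counting algorithms from constant-time perfect marginal samplers, and suggested that strong spatial mixing should suffice for such a sampler to exist. This is known on graphs of subexponential growth. We show that it fails on general bounded-degree graphs.

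For every $\delta\in(0,1/2)$ and every sufficiently small coupling $J>0$, we construct graphs of maximum degree at most $(1+\delta)/J$ on which the zero-field Ising model has exponential strong spatial mixing. Nevertheless, given oracle access to the pinning, perfect marginal sampling on these graphs needs $\Omega(n^{1/2-\delta})$ queries in expectation, and estimating a marginal within $\eps$ needs $\Omega(\eps^{-3+\delta})$ queries in the worst case. The degree bound is asymptotically optimal. The same graphs show that strong spatial mixing implies neither spectral independence nor optimal mixing of Glauber dynamics. Both query lower bounds also hold for the hardcore model at suitable fugacities, again on bounded-degree graphs with exponential strong spatial mixing.
\end{abstract}

\section{Introduction}
Many algorithms for a Gibbs distribution $\mu$ work with one spin at a time. They are given a vertex $v$, together with oracle access to the graph and to a partial configuration $\tau$ called a \emph{pinning}, and they solve one of two problems about the conditional marginal $\mu^\tau_v$.
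\begin{itemize}[label={}]
\item \textbf{Perfect Marginal Sampling:} Output a spin whose law is exactly $\mu^\tau_v$.
\item \textbf{Marginal Estimation:} Approximate $\mu^\tau_v$ within additive error $\eps$.
\end{itemize}
If the first problem can be solved in constant expected time, then averaging solves the second in time $O(\eps^{-2})$. Chen, Chen, Liu and Zhang~\cite{CCLZ26} showed that for many spin systems this exponent can be brought below $2$, which yields subquadratic algorithms for the partition function. The reach of their method therefore depends on which systems have constant-time perfect marginal samplers.

The natural candidate condition is \emph{strong spatial mixing} (SSM). It asks that any change to the pinning at distance at least $\ell$ from $v$, no matter how many vertices it involves, moves $\mu_v^\tau$ by an amount exponentially small in $\ell$. Anand and Jerrum~\cite{AJ22} proved that SSM suffices on graphs of subexponential growth. In the discussion following their Remark~1.5, the authors of~\cite{CCLZ26} suggest that it should suffice in general. Their motivating case, anti-ferromagnetic two-spin systems in the tree uniqueness regime, has since been settled~\cite{DT26}; see also~\cite{LWYZ26}. Those proofs use contraction or coupling independence, and they leave the general question open:
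\begin{quote}\centering
\textit{On graphs of bounded degree, does strong spatial mixing imply\\ constant-time perfect marginal sampling?}
\end{quote}

\subsection{Main Results}
The answer is no, already for the Ising model with the same coupling on every edge and no external field. Our lower bounds are unconditional. They count only queries to the pinning, and they hold even if the algorithm knows the graph. Formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:ising}
For every $\delta\in(0,1/2)$ there is $J_0>0$ with the following property. For every $J\in(0,J_0]$ there is an infinite family $\mathcal G$ of connected bipartite graphs of maximum degree at most $(1+\delta)/J$ such that, for the zero-field Ising model with coupling $J$ or $-J$:
\begin{enumerate}[label=(\roman*),nosep]
\item exponential strong spatial mixing holds on $\mathcal G$;
\item every $n$-vertex graph in $\mathcal G$ has a vertex at which every perfect marginal sampler makes $\Omega(n^{1/2-\delta})$ queries in expectation;
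\item for every sufficiently small $\eps>0$, some graph in $\mathcal G$ has a vertex at which every $\eps$-accurate marginal estimator makes $\Omega(\eps^{-3+\delta})$ queries in expectation.
\end{enumerate}
The implicit constants depend only on $\delta$ and $J$.
\end{theorem}

When $(\Delta-1)\tanh|J|<1$, constant-time perfect marginal samplers exist on all graphs of maximum degree $\Delta$~\cite[Theorem~1.4]{LWYZ26}. Hence the degree bound $(1+\delta)/J$ cannot be replaced by $1/J$. For large degrees, then, a promise of SSM extends the range of couplings with constant-time samplers by at most a factor $1+o(1)$.

Item (iii) shows that giving up exactness does not help. The estimators of~\cite{CCLZ26} cost $\widetilde O(\eps^{-2+c})$ for some $c>0$, whatever the size of the graph. Under SSM alone, even the Monte Carlo cost $O(\eps^{-2})$ is unattainable.

The construction carries over to the hardcore model, which is the main example of~\cite{CCLZ26}.

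\begin{theorem}\label{thm:hardcore}
For every $\delta\in(0,1/2)$ there are a fugacity $\lambda>0$ and an infinite family of bipartite graphs of bounded degree on which the hardcore model with fugacity $\lambda$ satisfies (i), (ii) and (iii).
\end{theorem}

It also separates SSM from several other notions of high temperature.

\begin{corollary}\label{cor:separation}
For the Ising model with coupling $J$ on the $n$-vertex graphs of Theorem~\ref{thm:ising}:
\begin{itemize}[nosep]
\item the influence matrix has an eigenvalue $\Omega(n^{1/2-\delta})$, so spectral independence~\cite{ALO20} fails;
\item single-site Glauber dynamics has relaxation time $\Omega(n^{3/2-\delta})$;
\item the partition function, as a polynomial in a uniform vertex activity, has complex zeros that tend to $1$ as $n\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
As in~\cite{Wei06,AJ22,AFFGW25}, SSM refers to distance in the input graph. Our family depends on $J$ and is not closed under taking subgraphs, and we make no claim about families that are. Our results limit local access to marginals. They do not give a superlinear lower bound for a counting algorithm that reads its whole input.
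\end{remark}

\subsection{Technical Overview}
A perfect sampler at $v$ must query $u$ with probability at least the effect on $v$ of pinning $u$. We therefore want a system in which these single-vertex effects have an unbounded sum, although pinning all distant vertices at once has an exponentially small effect. In other words, the response to a boundary condition must start with a very steep slope and saturate almost at once.

Critical systems behave in this way, except that the boundary effect decays only as a power of the enclosed volume. We build a critical system whose relevant blocks have diameter logarithmic in their volume. A power law in the volume then becomes an exponential law in the distance.

\paragraph{The graphs.}
The graph $G_k$ is a butterfly network with levels $0,\dots,k$, in which each vertex is replaced by $\Theta(1/J)$ twins. Each level has $\Theta(b^k)$ vertices for a constant $b>1$, and the diameter is $O(k)$. Let $t_j$ be the total coupling from level $j$ to a vertex of an adjacent level. Apply a field $h$ to the top level of $G_k$, and let $F_k(h)$ be the mean field that this level would exert on the next one. The mean-field approximation predicts that the \emph{gains} $\chi_k=F_k'(0)$ satisfy
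\[
1/\chi_{k+1}\approx 1/t_{k+1}-\chi_k .
\]
If $1/t_{k+1}=a+1/a$ with $a>1$, this recursion has the unstable fixed point $a$. We choose the number of twins on each new level so as to stay there. An infinitesimal field on the top level is then amplified by about $a^k$ on its way to the bottom. Aizenman's tree diagram bound shows that the approximation has error $O(J)$ at every level, provided $a^4<b$. This condition is the source of the exponent $1/2$.

\paragraph{Saturation.}
Suppose that $F_k(h)/h$ falls short of $a$ by a small constant at $h=h_k$. Because the fixed point is unstable, the shortfall on the next level is about $a^2$ times larger, and it occurs at a field of about $h_k/a$. The Lee--Yang theorem implies that $h/F_{k+1}(h)$ is concave in $h^2$. This lets us trade the extra shortfall for a smaller field $h_{k+1}=a^{-3/2}h_k$. We then show that any boundary condition placed far enough above level $k$ acts on $G_k$ like a field of at most $h_k$. Even after amplification, its effect is $O(a^kh_k)=O(a^{-k/2})$. An inequality of Ding, Song and Sun makes this bound uniform over all pinnings.

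\subsection{Prior Work}
\paragraph{On Spatial Mixing and Sampling}
On lattices, SSM is closely tied to optimal mixing of local dynamics~\cite{DSVW04}. The perfect samplers of~\cite{AJ22,FGY22} use SSM and need its rate to beat the growth of balls, as does the subquadratic counting algorithm of~\cite{AFFGW25} in a weaker form. Without a growth condition, Davies and Tan~\cite{DT26} give constant-time samplers for anti-ferromagnetic two-spin systems with rational parameters under strict uniqueness. Liu, Wang, Yin and Zhou~\cite{LWYZ26} do so for systems with coupling independence and bounded marginals.

\paragraph{On Lower Bounds}
The closest earlier result is~\cite[Theorem~1.6]{LWYZ26}, an $\Omega(\sqrt n)$ query lower bound at the tree uniqueness threshold that builds on the influence lower bounds of~\cite{CCYZ25}. It concerns the class of all graphs of a given maximum degree, on which exponential SSM fails at the threshold. We use the same passage from influences to queries. Our contribution is to obtain nearly the same total influence in the presence of exponential SSM.

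\paragraph{On Hierarchical Models}
Our graphs are bounded-degree analogues of Dyson's hierarchical model~\cite{Dys69} in its Gaussian regime~\cite{BS73}. The tools are classical. Mean-field upper bounds from the GHS inequality go back to~\cite{Tho71,TH84}, the control of mean-field errors by tree diagrams to~\cite{Aiz82}, and inequalities from the Lee--Yang product formula to~\cite{New75b}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Models}
An Ising system on a finite graph $G=(V,E)$ gives $\sigma\in\{\pm1\}^V$ probability proportional to
\[
\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big).
\]
It is a \emph{ferromagnet} if all $J_{uv}\ge0$. A field $h_v=\pm\infty$ pins $v$. We write $\av{\cdot}$ for expectation and $\sigma_A=\prod_{v\in A}\sigma_v$, and we call $\av{\sigma_v}$ the \emph{magnetization} of $v$. The \emph{zero-field Ising model with coupling $J$} has $J_{uv}\equiv J$ and $h\equiv0$. In the notation of~\cite{CCLZ26} this is $\beta=\gamma=e^{2J}$ and $\lambda=1$. The \emph{hardcore model} with fugacity $\lambda$ gives each independent set $I$ probability proportional to $\lambda^{|I|}$. All pinnings are assumed to have positive probability.

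\begin{definition}[exponential strong spatial mixing]
A model has exponential SSM on a family $\mathcal G$ if there are $C>0$ and $\alpha\in(0,1)$ such that $d_{\mathrm{TV}}(\mu_v^\tau,\mu_v^{\tau'})\le C\alpha^\ell$ for every $G\in\mathcal G$, vertex $v$ and $\ell\ge1$, and all pinnings $\tau,\tau'$ that have the same restriction to $\{u:\dist_G(u,v)<\ell\}$.
\end{definition}

\subsection{Computational tasks}
We use the oracle of~\cite[Definition~2.2]{CCLZ26}. A \emph{query} at $u$ returns $\tau_u$ if $u$ is pinned and $\perp$ otherwise. The graph and all computation are free.

\begin{definition}
A \emph{perfect marginal sampler} at $v$ is a randomized algorithm whose output has law $\mu_v^\tau$ for every pinning $\tau$. An \emph{$\eps$-accurate marginal estimator} at $v$ is a randomized algorithm that, for every pinning $\tau$, outputs a number within $\eps$ of $\mu_v^\tau(1)$ with probability at least $3/4$.
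\end{definition}

\subsection{Correlation inequalities}
The following facts hold in every finite ferromagnet. Vertices need not be distinct unless stated.
\begin{enumerate}[label=(F\arabic*)]
\item (FKG; see~\cite{FV17}) For arbitrary fields, $\Cov(\sigma_u,\sigma_v)\ge0$. Thus magnetizations are nondecreasing in every field.
\item (Griffiths; see~\cite{FV17}) For nonnegative fields, $\av{\sigma_A}\ge0$ and $\av{\sigma_A\sigma_B}\ge\av{\sigma_A}\av{\sigma_B}$. Thus $\av{\sigma_A}$ is nondecreasing in every coupling.
\item (GHS~\cite{GHS70}) For nonnegative fields,
$\Cov(\sigma_x,\sigma_u\sigma_v)\le\av{\sigma_v}\Cov(\sigma_x,\sigma_u)+\av{\sigma_u}\Cov(\sigma_x,\sigma_v)$.
\item (Simon--Lieb~\cite{Lie80}) In zero field, $\av{\sigma_u\sigma_v}\le\sum_{z\sim u}J_{uz}\av{\sigma_z\sigma_v}$ for $u\ne v$.
\item (Newman~\cite{New75a}) In zero field, $\av{\sigma_A}\le\sum_\pi\prod_{\{u,v\}\in\pi}\av{\sigma_u\sigma_v}$, where $\pi$ ranges over the partitions of $A$ into pairs.
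\item (Lebowitz~\cite{Leb74}, Aizenman~\cite{Aiz82}) In zero field, any four spins $\sigma_1,\dots,\sigma_4$ satisfy
\[
0\le \av{\sigma_1\sigma_2}\av{\sigma_3\sigma_4}+\av{\sigma_1\sigma_3}\av{\sigma_2\sigma_4}+\av{\sigma_1\sigma_4}\av{\sigma_2\sigma_3}-\av{\sigma_1\sigma_2\sigma_3\sigma_4}
\le 2\sum_{x\in V}\prod_{i=1}^4\av{\sigma_i\sigma_x}.
\]
\item (Lee--Yang~\cite{LY52}; see~\cite{New75b}) In zero field, for every $A\subseteq V$, all zeros of the function $z\mapsto\av{\exp(z\sum_{u\in A}\sigma_u)}$ are purely imaginary.
\item (Ding--Song--Sun~\cite[Theorem~1.1]{DSS23}) Let $g:V\to[-\infty,\infty]$ and $h:V\to[0,\infty]$ be such that at each vertex at least one of them is finite. With the field written as a subscript,
\[
\av{\sigma_v}_{g+h}-\av{\sigma_v}_{g-h}\le\av{\sigma_v}_{h}-\av{\sigma_v}_{-h}.
\]
\end{enumerate}

We use three consequences of these facts. Their short proofs are in Appendix~\ref{app:missing}.

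\begin{lemma}[mean-field comparison]\label{lem:cut}
Consider a ferromagnet with nonnegative fields, a set $E'$ of edges, and a number $m_u\ge0$ for each endpoint $u$ of an edge in $E'$. Form the \emph{cut system} by deleting $E'$ and adding $\sum_{v:uv\in E'}J_{uv}m_v$ to the field at each $u$. Suppose that each endpoint $u$ has magnetization at most $m_u$ in the cut system. Then the magnetization of every vertex in the original system is at most its magnetization in the cut system.
\end{lemma}

\begin{lemma}\label{lem:LY}
In a zero-field ferromagnet, add a field $h>0$ on a nonempty set $A$, and let $M(h)$ be the total magnetization of $A$. Then $h/M(h)$ is a nondecreasing concave function of $h^2$, with limit $1/M'(0)$ at $0$.
\end{lemma}

For the zero-field Ising model with coupling $J>0$ on $G$, let $\theta_G(v,\ell)$ be the magnetization of $v$ when all vertices at distance at least $\ell$ from $v$ are pinned to $+1$.

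\begin{lemma}\label{lem:ssm}
Let $B=\{u:\dist_G(u,v)<\ell\}$ with $\ell\ge1$. Consider two ferromagnets on $G$ with couplings in $[0,J]$ and fields in $[-\infty,\infty]$. If they have the same fields on $B$ and the same couplings on the edges meeting $B$, then their marginals at $v$ are within total variation distance $\theta_G(v,\ell)$.
\end{lemma}

\section{Large correlations under strong spatial mixing}\label{sec:construction}
The results of the introduction are derived in Section~\ref{sec:lower} from the following statement.

\begin{theorem}\label{thm:structure}
For every $\eta\in(0,1/2)$ there are $b>1$ and $J_0>0$ such that the following holds for every $J\in(0,J_0]$. There are connected bipartite graphs $G_1,G_2,\dots$, all of whose degrees are even and at most $(1+\eta)/J$. The graph $G_k$ has $\Theta(kb^k)$ vertices and contains a set $U$ of $m=\Theta(b^k)$ vertices. In the zero-field Ising model with coupling $J$ on $G_k$:
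\begin{enumerate}[label=(\alph*),nosep]
\item $\theta_{G_k}(v,\ell)\le C\alpha^\ell$ for all $v$ and $\ell$;
\item $\av{\sigma_u\sigma_v}=\Omega(m^{-1/2-\eta})$ for all $u,v\in U$;
\item $\sum_{u,v\in U}\av{\sigma_u\sigma_v}=O(m^{3/2})$.
\end{enumerate}
Here $C$, $\alpha\in(0,1)$ and the implicit constants depend only on $\eta$ and $J$.
\end{theorem}

\paragraph{Parameters.}
Choose a positive integer $r$ with $b:=2^{1/r}\le1+\eta$, and let $a:=b^{(1-\eta)/4}$. Then $1<a<3/2$ and $a^4<b$. Choose $\zeta>0$ so small that, with $a_-:=a-\zeta/2$,
\begin{equation}\label{eq:zeta}
a-\zeta>(1+a\zeta)^2\qquad\text{and}\qquad a_-^2\ge b^{1/2-\eta}.
\end{equation}
Let $\kappa:=a_-+1/a_-$, so that $2<\kappa<a+1/a$. Choose $\xi\in(0,\zeta/2)$ so small that
\begin{equation}\label{eq:xi}
(1-\xi/\zeta)(a-\zeta)\ge(1+a\zeta)^2,\qquad a+1/a-\xi\ge\kappa,\qquad 2/\sqrt a-\xi\ge2/a.
\end{equation}
Note that $\xi<1/4$. The \emph{target gains} are $a_k:=\min\{a,a^k/2\}$ for $k\ge0$. Let $k_0\ge1$ be the first index with $a_{k_0}=a$. (Starting from $1/2$ serves only to keep the degrees small.) All these parameters depend only on $\eta$. Throughout, $J\le1/40$.

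\paragraph{The graphs.}
Let $L_0,L_1,\dots$ be positive integers, to be chosen below, and put $t_j:=2JL_j$. The graph $G_k$ has levels $V_0,\dots,V_k$, where
\[
V_j:=\{j\}\times\{0,1\}^{\lceil k/r\rceil}\times[L_j].
\]
For $1\le j\le k$, \emph{layer} $j$ joins $(j-1,w,i)$ to $(j,w',i')$ whenever the words $w$ and $w'$ agree outside coordinate $\lceil j/r\rceil$. There are no other edges. Let $W_k:=2^{\lceil k/r\rceil}\in[b^k,2b^k]$ be the number of words, and let $S_j:=\sum_{u\in V_j}\sigma_u$. We record four properties.
\begin{itemize}
\item A vertex of a level adjacent to $V_j$ has $2L_j$ neighbors in $V_j$, so its total coupling to $V_j$ is $t_j$.
\item For $j\le k$, the levels $V_0,\dots,V_j$ induce $W_k/W_j$ disjoint copies of $G_j$.
\item For $k\ge1$, each vertex of $V_0$ is joined to each vertex of $V_k$ by a path of length $k$. Hence $G_k$ is connected and has diameter at most $3k$. It is bipartite by the parity of the level.
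\item The following maps are level-preserving automorphisms: permuting the twins $(j,w,\cdot)$; flipping coordinate $\lceil l/r\rceil$ on all levels $\ge l$; and flipping that coordinate on all levels $<l$. Here $1\le l\le k$. Together they act transitively on each level.
\end{itemize}

A \emph{top field} $h$ on $G_k$ is a field equal to $h$ on $V_k$ and to zero elsewhere. Let $F_k(h)$ be $t_k$ times the magnetization of a vertex of $V_k$ under top field $h$. The \emph{gain} of $G_k$ is
\[
\chi_k:=F_k'(0)=\frac{2J}{W_k}\av{S_k^2}>0 .
\]
It depends only on $J$ and $L_0,\dots,L_k$. By Lemma~\ref{lem:LY}, $F_k(h)\le\chi_kh$ for $h\ge0$. We define the $L_k$ recursively as the largest integers with
\begin{equation}\label{eq:rule}
t_0\le\frac12,\qquad t_{k+1}\le\frac1{\chi_k+1/a_{k+1}} .
\end{equation}

The analysis consists of four lemmas, which are proved in the subsections below.

\begin{lemma}[linear response]\label{lem:upper}
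For all $k\ge0$ we have $1/5\le t_k\le2$ and $\chi_k\le a_k$. In particular, \eqref{eq:rule} defines positive integers. Moreover:
\begin{enumerate}[label=(\arabic*),nosep]
\item in $G_k$ with top field $h\ge0$, every $x\in V_j$ has magnetization at most $10a^{k-j}h$;
\item in $G_{k+1}$ with zero field, every $x\in V_j$ satisfies $\av{\sigma_x(S_k+S_{k+1})}\le70a^{k+1-j}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[the gain stays near its target]\label{lem:gain}
There is $J_0=J_0(\eta)\in(0,1/40]$ such that $\chi_k\ge a_k-\xi$ for all $J\le J_0$ and $k\ge0$. Moreover, $\av{S_0^2}=O(a^{2k}b^k)$ in $G_k$.
\end{lemma}

From now on $J\le J_0$. By \eqref{eq:rule}, Lemma~\ref{lem:gain} and \eqref{eq:xi},
\begin{equation}\label{eq:bulk}
1/t_j\ \ge\ a+1/a-\xi\ \ge\ \kappa\qquad\text{for all }j>k_0 .
\end{equation}

\begin{lemma}[amplification]\label{lem:amplify}
In $G_k$ with $k\ge1$, all $u,v\in V_0$ satisfy $\av{\sigma_u\sigma_v}=\Omega(a_-^{2k}/b^k)$.
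\end{lemma}

\begin{lemma}[saturation]\label{lem:saturate}
There is an integer $A\ge1$ such that, for all $k\ge k_0$, every vertex of level at most $k$ in $G_{Ak}$ has magnetization $O(a^{-k/2})$ under top field $2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $U=V_0$. The size bounds follow from $1/5\le t_j\le2$. Since $a_{j+1}\le a\,a_j$, we have
\[
1/t_{j+1}\ge a_j+1/(a\,a_j)-\xi\ge2/\sqrt a-\xi\ge2/a .
\]
So $t_j\le a/2$ for all $j\ge0$. Each degree is a sum of one or two numbers $2L_j=t_j/J$. It is therefore even and at most $a/J\le(1+\eta)/J$. Item (b) follows from Lemma~\ref{lem:amplify} and \eqref{eq:zeta}. Item (c) follows from Lemma~\ref{lem:gain} and $a^2<b^{1/2}$.

For (a), let $v$ be a vertex of $G_N$, and put $k:=\lfloor(\ell-1)/(3A)\rfloor$. We may assume $k>k_0$, since bounded values of $\ell$ are covered by the constant $C$.

Suppose first that $v$ has level at most $k$. If $N\le Ak$, then no vertex is at distance $\ell$ or more from $v$, and $\theta_{G_N}(v,\ell)=0$. Otherwise, the copy of $G_{Ak}$ containing $v$ lies within distance $3Ak<\ell$ of $v$. By (F1), pinning everything outside this copy to $+1$ can only raise the magnetization of $v$. This pinning exerts the top field $t_{Ak+1}\le2$ on the copy. Lemma~\ref{lem:saturate} now gives $\theta_{G_N}(v,\ell)=O(a^{-k/2})$.

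Suppose next that $v$ has level greater than $k$. Put $R:=k-k_0\le\ell$ and $\rho:=2/\kappa<1$, and pin all vertices at distance at least $R$ from $v$ to $+1$. Every free vertex $u$ has level at least $k_0+2$, so $J\deg(u)\le\rho$ by \eqref{eq:bulk}. Regard the pinned neighbors as fields, and apply Lemma~\ref{lem:cut} to all edges between free vertices with $m_u:=\rho^{R-\dist(u,v)}$. This formula gives $1$ at distance $R$, so the total field at $u$ in the cut system is at most $J\deg(u)\,m_u/\rho\le m_u$. As $\tanh m_u\le m_u$, the lemma applies, and $\theta_{G_N}(v,\ell)\le\theta_{G_N}(v,R)\le\rho^{k-k_0}$.

In both cases the bound is exponentially small in $\ell$, uniformly in $N$ and $v$.
\end{proof}

\subsection{Upper bounds on the response}
Our bounds on magnetizations come from removing one level at a time.

\begin{lemma}\label{lem:step}
In $G_{k+1}$, put a field $h\ge0$ on $V_{k+1}$ and a field $h'\ge0$ on $V_k$. Suppose that $p\ge0$ satisfies
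\[
t_{k+1}\big(h+F_k(p+h')\big)\le p .
\]
Then the magnetization on $V_{k+1}$ is at most $p/t_{k+1}$. The magnetization on each lower level is at most that on the same level of $G_k$ with top field $p+h'$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cut} to layer $k+1$, with $m_u=p/t_{k+1}$ on $V_{k+1}$ and $m_u=F_k(p+h')/t_k$ on $V_k$. The cut system consists of copies of $G_k$ with top field $p+h'$, and isolated vertices with field $h+F_k(p+h')\le p/t_{k+1}$. The magnetization of $u$ in it equals $m_u$ on $V_k$ and is at most $m_u$ on $V_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The graph $G_0$ has no edges, so $\chi_0=t_0\in[1/2-2J,1/2]$. Suppose that $\chi_k\le a_k$. As all $a_j$ lie in $[1/2,2]$, rule \eqref{eq:rule} gives $1/5\le1/4-2J\le t_{k+1}\le2$. For $h,h'\ge0$, the number $p:=a_{k+1}(h+\chi_kh')$ satisfies the hypothesis of Lemma~\ref{lem:step}, because
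\[
p/t_{k+1}\ge\chi_kp+p/a_{k+1}=h+\chi_k(p+h')\ge h+F_k(p+h').
\]
Taking $h'=0$ gives $F_{k+1}(h)\le a_{k+1}h$, so $\chi_{k+1}\le a_{k+1}$. This completes the induction.

The case $h'=0$ also shows that removing the top level multiplies the top field by at most $a$. After $k-j$ removals, the magnetization in (1) is bounded by $F_j(a^{k-j}h)/t_j\le10a^{k-j}h$.

For (2), take $h'=h$, so that $p\le6h$. The magnetization is at most $30h$ on $V_{k+1}$. By (1), it is at most $70a^{k-j}h$ on $V_j$ for $j\le k$. Now differentiate at $h=0$.
\end{proof}

\subsection{Accuracy of the mean-field recursion}
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Until the last line of this proof, implicit constants depend only on $\eta$, and not on $J$ or $k$. In $G_{k+1}$, give the edges of layer $k+1$ coupling $sJ$ for $s\in[0,1]$, and write $\av\cdot_s$ for the zero-field expectation. The automorphisms listed above preserve this system, and Lemma~\ref{lem:upper}(2) holds for it by (F2). Put $W:=W_{k+1}$ and
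\[
\Gamma_{ij}(s):=\frac{2J}{W}\av{S_iS_j}_s=t_i\av{\sigma_xS_j}_s\qquad(x\in V_i).
\]
Below, $uz$ ranges over the $2WL_kL_{k+1}$ edges with $u\in V_k$ and $z\in V_{k+1}$. We have $\frac{d}{ds}\av{S_iS_j}_s=J\sum_{uz}\Cov_s(S_iS_j,\sigma_u\sigma_z)$. By (F6) and transitivity on levels,
\begin{equation}\label{eq:riccati}
\Gamma_{ij}'=\Gamma_{ik}\Gamma_{k+1,j}+\Gamma_{i,k+1}\Gamma_{kj}-E_{ij},\qquad
0\le E_{ij}\le\frac{4J}{W}\sum_x\av{S_i\sigma_x}_s\av{S_j\sigma_x}_s\,B(x),
\end{equation}
where $B(x):=J\sum_{uz}\av{\sigma_x\sigma_u}_s\av{\sigma_x\sigma_z}_s$.

\emph{The error term.}
Let $x\in V_l$ with $l\le k$. Each coordinate $c$ with $\lceil l/r\rceil<c\le\lceil(k+1)/r\rceil$ is used by a layer of index greater than $l$. So it can be flipped on $V_{k+1}$ by an automorphism that fixes $x$. Twins in $V_{k+1}$ can also be permuted. Hence each value of $z\mapsto\av{\sigma_x\sigma_z}_s$ is taken at least $L_{k+1}W/W_l$ times on $V_{k+1}$. By Lemma~\ref{lem:upper}(2),
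\[
B(x)\le J\cdot2L_{k+1}\av{\sigma_xS_k}_s\cdot\frac{\av{\sigma_xS_{k+1}}_s}{L_{k+1}W/W_l}=O\big(J\,(a^2/b)^{k+1-l}\big).
\]
For $x\in V_{k+1}$, each value of $u\mapsto\av{\sigma_x\sigma_u}_s$ is taken at least $L_k$ times on $V_k$. Exchanging the roles of $u$ and $z$ gives $B(x)=O(J)$, which is the same bound with $l=k+1$. Since $2J|V_l|/W=t_l\le2$ and $a^4<b$, we obtain
\[
E_{ij}=O\Big(J\sum_{l=0}^{k+1}(a^4/b)^{k+1-l}\Big)=O(J)\qquad\text{for }i,j\in\{k,k+1\}.
\]

\emph{The gain.}
We use induction on $k$. We have $\chi_0\ge a_0-2J\ge a_0-\xi$ if $J_0\le\xi/2$. Assume that $\chi_k\ge a_k-\xi$; we use only that $\chi_k\ge1/4$. Let $\Gamma$ and $E$ be the $2\times2$ matrices indexed by $\{k,k+1\}$, and put
\[
X:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
K(s):=\begin{pmatrix}1/\chi_k&-s\\-s&1/t_{k+1}\end{pmatrix},\qquad D:=K\Gamma-I .
\]
The entries of $K$ and $\Gamma$ are $O(1)$. We have $\Gamma(0)=\mathrm{diag}(\chi_k,t_{k+1})$, so $D(0)=0$. Equation~\eqref{eq:riccati} says that $\Gamma'=\Gamma X\Gamma-E$, and therefore $D'=DX\Gamma-KE$. Gr\"onwall's inequality gives $D(1)=O(J)$. Since $\Gamma_{k+1,k+1}(1)=\chi_{k+1}$, the second column of this estimate reads
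\[
\Gamma_{k,k+1}(1)/\chi_k-\chi_{k+1}=O(J),\qquad \chi_{k+1}/t_{k+1}-\Gamma_{k,k+1}(1)=1+O(J).
\]
Thus $\chi_{k+1}(1/t_{k+1}-\chi_k)=1+O(J)$. The rounding in \eqref{eq:rule} loses at most $2J$, so $1/t_{k+1}-\chi_k=1/a_{k+1}+O(J)$. It follows that $\chi_{k+1}=a_{k+1}+O(J)$. The implicit constant does not depend on $k$, so a single choice of $J_0$ gives $\chi_{k+1}\ge a_{k+1}-\xi$ at every step.

\emph{The bottom level.}
Let $q_k$ be the value of $(2J/W_k)\av{S_0^2}$ in $G_k$. Then $q_0=t_0$, $\Gamma_{00}(0)=q_k$ and $\Gamma_{00}(1)=q_{k+1}$. By \eqref{eq:riccati} and Lemma~\ref{lem:upper}(2), $\Gamma_{00}'\le2\Gamma_{0k}\Gamma_{0,k+1}=O(a^{2k})$. Summing over the levels gives $q_k=O(a^{2k})$. For fixed $J$ this is the claimed bound on $\av{S_0^2}$.
\end{proof}

\subsection{Amplification}
\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Correlations in a connected graph are positive, so we may assume $k>k_0$. In $G_k$, put $c_j:=t_j\av{\sigma_xS_k}$ for $x\in V_j$, and put $c_{k+1}:=1$. Summing (F4) over the vertices of $V_k$ gives
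\[
c_j/t_j\le c_{j-1}+c_{j+1}\qquad(1\le j\le k).
\]
For $j=k$, the term $c_{k+1}$ accounts for $\av{\sigma_x^2}$. Together with \eqref{eq:bulk}, this yields
\[
c_{j-1}-a_-c_j\ge(c_j-a_-c_{j+1})/a_-\qquad(k_0<j\le k).
\]
Also $c_k-a_-c_{k+1}=\chi_k-a_-\ge0$, because $\xi<\zeta/2$. Hence $c_j\ge a_-c_{j+1}$ for $k_0\le j\le k$, and $c_{k_0}\ge a_-^{k-k_0}$. A vertex $v\in V_0$ is at distance $k_0$ from some $x\in V_{k_0}$. By (F2),
\[
\av{\sigma_vS_k}\ge\av{\sigma_v\sigma_x}\av{\sigma_xS_k}\ge(\tanh J)^{k_0}c_{k_0}/t_{k_0}=\Omega(a_-^k).
\]

The automorphisms that fix $V_k$ pointwise act transitively on $V_0$. So the conditional expectation $\phi$ of $\sigma_v$ given the spins on $V_k$ is the same for all $v\in V_0$. Apply (F1) conditionally on those spins, and then Cauchy--Schwarz. For $u,v\in V_0$ we get
\[
\av{\sigma_u\sigma_v}\ge\av{\phi^2}\ge\frac{\av{\phi S_k}^2}{\av{S_k^2}}=\frac{\av{\sigma_vS_k}^2}{\chi_kW_k/(2J)}=\Omega(a_-^{2k}/b^k).\qedhere
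\]
\end{proof}

\subsection{Saturation via the Lee--Yang theorem}
\begin{proof}[Proof of Lemma~\ref{lem:saturate}]
Put $h_k:=2a^{-3(k-k_0)/2}$. We first show by induction that
\begin{equation}\label{eq:short}
F_k(h_k)\le(a-\zeta)h_k\qquad\text{for all }k\ge k_0 .
\end{equation}
For $k=k_0$ this holds because $F_{k_0}\le t_{k_0}\le2$ and $a-\zeta>1$.

Assume \eqref{eq:short} for $k$, and put $h:=(1/a+\zeta-\xi)h_k$. By \eqref{eq:bulk},
\[
t_{k+1}\big(h+F_k(h_k)\big)\le t_{k+1}(a+1/a-\xi)h_k\le h_k .
\]
Lemma~\ref{lem:step} with $p=h_k$ and $h'=0$ gives $F_{k+1}(h)\le h_k$. The function $\psi(y):=y/F_{k+1}(y)$ therefore satisfies
\[
\psi(h)\ge1/a+\zeta-\xi\qquad\text{and}\qquad\psi(0)=1/\chi_{k+1}\ge1/a .
\]
The ratio $s:=h_{k+1}/h=a^{-1/2}/(1+a(\zeta-\xi))$ is less than $1$. By Lemma~\ref{lem:LY}, $\psi(sh)\ge(1-s^2)\psi(0)+s^2\psi(h)$. Using the first condition in \eqref{eq:xi}, we conclude that
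\[
\psi(h_{k+1})\ \ge\ \frac1a+\frac{\zeta-\xi}{a(1+a\zeta)^2}\ \ge\ \frac1a+\frac{\zeta}{a(a-\zeta)}\ =\ \frac1{a-\zeta}.
\]
This is \eqref{eq:short} for $k+1$.

Now fix $k\ge k_0$. Define $p_{k-1}:=(a-\zeta)h_k$, $p_k:=h_k$, and $p_{i+1}:=\kappa p_i-p_{i-1}$ for $i\ge k$. Since $\kappa=a_-+1/a_-$,
\[
p_i-\frac{p_{i-1}}{a_-}=a_-^{i-k}\Big(p_k-\frac{p_{k-1}}{a_-}\Big)=a_-^{i-k}\,\frac{\zeta h_k}{2a_-}\qquad(i\ge k).
\]
So all $p_i$ are positive, and there is an integer $A\ge1$, independent of $k$, such that $p_{Ak}\ge2$.

We claim that $F_i(p_i)\le p_{i-1}$ for all $i\ge k$. For $i=k$ this is \eqref{eq:short}. If it holds for $i$, then $t_{i+1}(p_{i+1}+F_i(p_i))\le t_{i+1}\kappa p_i\le p_i$ by \eqref{eq:bulk}, and Lemma~\ref{lem:step} gives it for $i+1$. The same application of that lemma bounds the magnetizations on levels at most $i$ of $G_{i+1}$ with top field $p_{i+1}$ by those of $G_i$ with top field $p_i$.

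Chaining these comparisons and using (F1), we see that on levels at most $k$, the magnetizations of $G_{Ak}$ with top field $2$ are at most those of $G_k$ with top field $h_k$. By Lemma~\ref{lem:upper}(1), these are at most $10a^kh_k=O(a^{-k/2})$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Ising model}
\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Take the graphs of Theorem~\ref{thm:structure} with $\eta=\delta/12$. Reversing the spins on one side of the bipartition exchanges the couplings $J$ and $-J$ and maps pinnings to pinnings. So it is enough to treat $J$. Item (i) follows from Theorem~\ref{thm:structure}(a) and Lemma~\ref{lem:ssm}.

For the other two items, fix $v\in U$, and let $Q$ be the expected number of queries that the algorithm makes on the empty pinning. On that input the marginal at $v$ is uniform.

\emph{Sampling.}
Pinning one vertex $u\ne v$ to $+1$ raises the marginal probability of $+1$ at $v$ by $\av{\sigma_u\sigma_v}/2$. With the same random bits, the runs on this pinning and on the empty pinning agree unless the latter queries $u$. So it queries $u$ with probability at least $\av{\sigma_u\sigma_v}/2$. By Theorem~\ref{thm:structure}(b) and $m=\Omega(n/\log n)$,
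\[
Q\ge\frac12\sum_{u\in U\setminus\{v\}}\av{\sigma_u\sigma_v}=\Omega(m^{1/2-\eta})=\Omega(n^{1/2-\delta}).
\]

\emph{Estimation.}
Let $P$ be a uniformly random subset of $U\setminus\{v\}$ of size $\lfloor m^{1/4}\rfloor$. Let $Y$ be the sum of $\av{\sigma_u\sigma_{u'}}$ over unordered pairs of distinct vertices of $P$. By Theorem~\ref{thm:structure}(c), $\mathbb E[Y]=O(|P|^2m^{-1/2})=O(1)$. When $P$ is pinned to $+1$, the magnetization of $v$ is
\[
\frac{\av{\sigma_v\prod_{u\in P}(1+\sigma_u)}}{\av{\prod_{u\in P}(1+\sigma_u)}} .
\]
By (F2), the numerator is at least $\sum_{u\in P}\av{\sigma_v\sigma_u}=\Omega(m^{-1/4-\eta})$. By (F5), the denominator is at most $\prod_{\{u,u'\}}(1+\av{\sigma_u\sigma_{u'}})\le e^Y$, where the product is over the same pairs. By Markov's inequality there is thus a constant $c>0$ such that, with probability at least $0.99$ over $P$, the marginal probability of $+1$ at $v$ is at least $1/2+cm^{-1/4-\eta}$.

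Given a small $\eps$, choose the largest $k$ with $cm^{-1/4-\eta}>2\eps$. Then $m=\Theta(\eps^{-4/(1+4\eta)})$. An $\eps$-accurate estimator outputs a number above $1/2+\eps$ with probability at most $1/4$ on the empty pinning, and with probability at least $0.99\cdot3/4$ on the random pinning. Hence its run on the empty pinning queries a vertex of $P$ with probability at least $0.49$. That run is independent of $P$, so this probability is at most $Q|P|/(m-1)$. Therefore
\[
Q=\Omega(m^{3/4})=\Omega(\eps^{-3/(1+4\eta)})=\Omega(\eps^{-3+\delta}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Let $S_U:=\sum_{u\in U}\sigma_u$. By Theorem~\ref{thm:structure}(b), $\av{S_U^2}/m=\Omega(n^{1/2-\delta})$. With no pinning, the influence $\mu_v^{u\gets+1}(1)-\mu_v^{u\gets-1}(1)$ equals $\av{\sigma_u\sigma_v}$. So $\av{S_U^2}/m$ is a Rayleigh quotient of the influence matrix, which is symmetric. The Dirichlet form of $S_U$ under Glauber dynamics is at most $m/n$, so the relaxation time is at least $n\av{S_U^2}/m$.

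By (F7), the zeros $z_1,\dots,z_n$ in the activity $e^{2h}$ lie on the unit circle. Differentiating the logarithm of the partition function twice at $h=0$ gives
\[
\sum_{i=1}^n\frac4{|1-z_i|^2}=\Big\langle\Big(\sum_u\sigma_u\Big)^2\Big\rangle\ge\av{S_U^2}=\omega(n).
\]
Hence $\min_i|1-z_i|\to0$.
\end{proof}

\subsection{Hardcore model}
We simulate the Ising model exactly, by gadgets in which no pinning can increase a coupling.

\begin{proof}[Proof of Theorem~\ref{thm:hardcore}]
For a positive integer $R$, let $\lambda\in(0,1)$ solve $\lambda(1+\lambda)^R=1$, and put $J:=\frac14\log(1+\lambda)$. As $R\to\infty$ we have $\lambda\to0$ and $4JR=\log(1/\lambda)\to\infty$. Fix $R$ so large that Theorem~\ref{thm:structure} applies with $\eta=\delta/12$ and all degrees of $G_k$ are at most $2R$. Recall that these degrees are even.

Build $H_k$ from $G_k$ as follows. Replace each vertex $v$ by a complete bipartite graph with sides $A_v$ and $B_v$, where $|A_v|=R+1$ and $|B_v|=R-\deg(v)/2$. For each edge $uv$ add a vertex $e_{uv}$ adjacent to all of $A_u\cup A_v$. The graph $H_k$ is bipartite, has bounded degree, and has $\Theta(|V(G_k)|)$ vertices.

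Given an independent set, put $\sigma_v=+1$ if it meets $A_v$, and $\sigma_v=-1$ otherwise. The total weight of the independent sets with a given $\sigma$ is a product of the following factors:
\begin{itemize}[nosep]
\item $(1+\lambda)^{R+1}-1=(1+\lambda)^R$ for each $v$ with $\sigma_v=+1$;
\item $(1+\lambda)^{R-\deg(v)/2}$ for each $v$ with $\sigma_v=-1$;
\item $1+\lambda$ for each edge $uv$ with $\sigma_u=\sigma_v=-1$.
\end{itemize}
This product is proportional to $(1+\lambda)^{-d(\sigma)/2}=e^{-2Jd(\sigma)}$, where $d(\sigma)$ is the number of edges whose endpoints disagree. So $\sigma$ follows the zero-field Ising model with coupling $J$ on $G_k$.

\emph{Spatial mixing.}
A pinning inside $A_v\cup B_v$ changes only the field at $v$, possibly to $\pm\infty$. Pinning $e_{uv}$ replaces the edge factor by $1$ or by $\lambda\mathbf 1[\sigma_u=-1]\mathbf 1[\sigma_v=-1]$. This sets the coupling of $uv$ to $0$ and changes the fields at $u$ and $v$. Thus, under any pinning of $H_k$, the law of $\sigma$ is a ferromagnet with couplings in $\{0,J\}$, whose parameters depend locally on the pinning.

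Let $x$ lie in $A_v\cup B_v$ or equal $e_{uv}$. Suppose that two pinnings agree within distance $\ell$ of $x$, where $\ell$ is large. Then the two ferromagnets agree within distance $\ell/2-O(1)$ of $v$ in $G_k$. Given $\sigma$, the probability that $x$ is occupied is a function of $\sigma_v$, or of $(\sigma_v,\sigma_u)$, and this function is the same for both pinnings. Apply Lemma~\ref{lem:ssm} to $v$ and, in the second case, also to $u$ with $\sigma_v$ pinned. By Theorem~\ref{thm:structure}(a), the two marginals at $x$ differ by $O(\alpha^{\ell/2})$. This proves (i).

\emph{Query bounds.}
Fix $x_v\in A_v$ for each $v$. Pinning $x_u$ to be occupied affects the law of $\sigma$ exactly as pinning $\sigma_u=+1$ does. If only such vertices $x_u$ with $u\ne v$ are pinned, then given $\sigma$, the vertex $x_v$ is occupied with probability $\lambda\mathbf 1[\sigma_v=+1]$. So every change of marginal used in the proof of Theorem~\ref{thm:ising} is reproduced at $x_v$, multiplied by the constant $\lambda$. The same two arguments give (ii) and (iii).
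\end{proof}

\appendix
\section{Missing proofs}\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:cut}}
For $s\in[0,1]$, multiply the couplings on $E'$ by $s$, and add $(1-s)\sum_{v:uv\in E'}J_{uv}m_v$ to the field at each $u$. This is the cut system at $s=0$ and the original system at $s=1$. Let $M_x(s)$ be the magnetization of $x$. By (F3),
\begin{align*}
M_x'&=\sum_{uv\in E'}J_{uv}\big[\Cov(\sigma_x,\sigma_u\sigma_v)-m_v\Cov(\sigma_x,\sigma_u)-m_u\Cov(\sigma_x,\sigma_v)\big]\\
&\le\sum_{uv\in E'}J_{uv}\big[(M_v-m_v)\Cov(\sigma_x,\sigma_u)+(M_u-m_u)\Cov(\sigma_x,\sigma_v)\big].
\end{align*}
Let $e(s)$ be the maximum of $0$ and of $M_u(s)-m_u$ over all endpoints $u$. The covariances in the last line lie in $[0,1]$, so $M_x'\le Ke$ with $K:=2\sum_{uv\in E'}J_{uv}$. By hypothesis $e(0)=0$, and hence $e(s)\le K\int_0^se$. Gr\"onwall's inequality gives $e\equiv0$. Thus $M_x'\le0$ for every $x$. \qed

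\subsection{Proof of Lemma~\ref{lem:LY}}
The function $Z(h):=\av{\exp(h\sum_{u\in A}\sigma_u)}$ is even, entire, nonconstant and of exponential type, and $Z(0)=1$. By (F7) and Hadamard's theorem, $Z(h)=\prod_i(1+h^2/\omega_i^2)$ with $\omega_i>0$ and $\sum_i\omega_i^{-2}<\infty$. Since $M=Z'/Z$, we have $M(h)/h=2\varphi(h^2)$, where $\varphi(y):=\sum_iq_i$ and $q_i:=1/(y+\omega_i^2)$. The function $\varphi$ is decreasing. By Cauchy--Schwarz,
\[
(1/\varphi)''=\frac{2}{\varphi^3}\Big[\Big(\sum_iq_i^2\Big)^2-\sum_iq_i\sum_iq_i^3\Big]\le0 .
\]
So $1/\varphi$ is nondecreasing and concave. \qed

\subsection{Proof of Lemma~\ref{lem:ssm}}
Let $g$ be the common field on $B$, extended by $0$. Let $h$ be $0$ on $B$ and $+\infty$ elsewhere. With the field $g+h$, the two sets of couplings give the same law on $B$, and likewise with $g-h$. By (F1), both original magnetizations at $v$ lie between $\av{\sigma_v}_{g-h}$ and $\av{\sigma_v}_{g+h}$. By (F8) and spin-flip symmetry, this interval has length at most $2\av{\sigma_v}_h$. Raising all couplings to $J$ shows, by (F2), that $\av{\sigma_v}_h\le\theta_G(v,\ell)$. The total variation distance is half the difference of the magnetizations. \qed

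\end{document}
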